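\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ML}{\theta_{ML}}

\begin{document}

\title{When minimum dual divergence estimators are maximum likelihood
estimators: a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Broniatowski asserts that in an exponential family every
differentiable $\varphi$-divergence has the MLE as its minimum dual divergence
estimator. In this generality the assertion is false. We prove it in a few
lines when $\varphi'(x)\le c\log x\le x\varphi'(x)-\varphi(x)$ for some $c>0$,
and show that for $\varphi$ of class $C^2$ this condition is also necessary.
The power divergences which satisfy it are those with index in $[0,1]$. For
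the other smooth divergences we prove a local, large sample version.
\end{abstract}

\section{Introduction}

\subsection{Context and scope of this note}

The dual representation of $\varphi$-divergences, due to Liese and Vajda
(2006) \cite{LV} and to Broniatowski and Keziou (2006) \cite{BK06}, leads to
minimax estimators whose asymptotic theory is developed in \cite{BK09}.
Broniatowski (2011) \cite[Theorem 6]{B} states that such an estimator equals
the maximum likelihood estimator (MLE) in any full exponential family with
finite divergences, provided that $\varphi$ is differentiable and satisfies
the growth condition (RC) below. Our references to \cite{B} are to its arXiv
version. The statement is used by Al Mohamad \cite{AM} in a study of
robustness.

The only argument for it that we know is the one in \cite{B}. It observes that
the criterion vanishes on the diagonal, which we use too, and then computes
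two derivatives at the MLE. Such a computation cannot identify a global
maximum. In fact \emph{the theorem cannot be proved as printed}: it fails for
the $\chi^2$ divergence and five binomial observations
(Example~\ref{ex:bin}).

Our main result, Theorem~\ref{th:main}, obtains the whole conclusion, for
every full exponential family and every sample having an MLE, under a
condition (L) on $\varphi$. The proof bounds the criterion by a linear
function whose slope is the score. It needs neither (RC), nor a finiteness
assumption, nor any derivative of $\varphi$ beyond the first. The rest of the
note is not needed for that proof and deals with its scope.
Theorem~\ref{th:nec} shows that (L) covers every $C^2$ function $\varphi$ for
which the printed statement is true. Theorem~\ref{th:loc} gives a version
which survives without (L).

A related result is that of Liu, Bousquet and Chaudhuri (2017)
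\cite[Corollary~6]{LBC}: when the test functions in the dual formula are
affine in a fixed statistic, the minimizers are characterized by moment
matching. As they do, we exclude the other parameters through a nonzero
gradient at the trivial test function. Here the test functions are in general
not affine, and (L) is what compares them with affine ones.

\subsection{Notation}

Let $\{P_\theta,\theta\in\Theta\}$ be an identifiable family of probability
measures with positive densities $p_\theta$ with respect to a measure
$\lambda$. We write $Ph:=\int h\,dP$ and
\[
r=r_{\theta,\alpha}:=p_\theta/p_\alpha .
\]
Throughout, $\varphi:(0,\infty)\to[0,\infty)$ is convex, differentiable and
not identically zero, with $\varphi(1)=0$. Thus $\varphi'$ is continuous and
$\varphi'(1)=0$. Set
\[
\phi(\theta,\alpha):=P_\alpha\varphi(r),\qquad
\varphi^{\#}(x):=x\varphi'(x)-\varphi(x).
\]
Since $\varphi'$ is nondecreasing,
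\begin{equation}\label{gap}
\varphi^{\#}(x)-\varphi'(x)=\int_1^x[\varphi'(x)-\varphi'(y)]\,dy>0
\quad\text{whenever }\varphi'(x)\ne0 .
\end{equation}
With $\psi(x):=\varphi(x)+x+1$, the growth condition of \cite{B} reads
\begin{quote}
(\textbf{RC})\quad There are $\eta\in(0,1)$ and $A$ such that
$\psi(sx)\le A\psi(x)$ for all $x>0$ and $|s-1|\le\eta$.
\end{quote}
By convexity it implies
\begin{equation}\label{growth}
\eta\,|x\varphi'(x)|\le\max_{\pm}\varphi((1\pm\eta)x)\le A\psi(x).
\end{equation}
Our condition is
\begin{quote}
(\textbf{L})\quad There is $c>0$ such that
$\varphi'(x)\le c\log x\le\varphi^{\#}(x)$ for all $x>0$.
\end{quote}

\subsection{Examples of $\varphi$-divergences}

The power divergence with index $\gamma\in\mathbb R$ has
\[
\varphi_\gamma'(x)=\frac{x^{\gamma-1}-1}{\gamma-1},\qquad
\varphi_\gamma^{\#}(x)=\frac{x^{\gamma}-1}{\gamma},
\]
where $(x^s-1)/s$ stands for $\log x$ if $s=0$. For $x\ne1$ the difference
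$(x^s-1)/s-\log x$ has the sign of $s$, and tangency at $x=1$ forces $c=1$.
So (L) holds exactly when $0\le\gamma\le1$. This includes the modified
Kullback--Leibler ($\gamma=0$), Hellinger ($\gamma=1/2$) and
Kullback--Leibler ($\gamma=1$) divergences. It excludes $\chi^2$
($\gamma=2$), although (RC) holds for every $\gamma$.

More generally, (L) holds with $c=\varphi''(1)$ if $x\varphi''(x)$ is
nonincreasing and $x^2\varphi''(x)$ is nondecreasing. Indeed $\varphi'(e^u)$
is then concave, $\varphi^{\#}(e^u)$ is convex, and $cu$ is their common
tangent at $0$. An example is the Jensen--Shannon divergence, for which
$\varphi''(x)$ is proportional to $1/(x(1+x))$.

\section{Dual form of the divergence in parametric models}

To motivate the estimator we recall the tangent line argument of \cite{LV}.
Assume (RC), let $\mathcal F_\theta:=\{\alpha:\phi(\theta,\alpha)<\infty\}$
and let $\theta_T,\alpha\in\mathcal F_\theta$. By (\ref{growth}),
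$P_\theta|\varphi'(r)|=P_\alpha|r\varphi'(r)|$ is finite. We may therefore
integrate
\[
\varphi(r_{\theta,\theta_T})\ge
r_{\theta,\theta_T}\,\varphi'(r)-\varphi^{\#}(r)
\]
with respect to $P_{\theta_T}$. Equality holds for $\alpha=\theta_T$, whence
\begin{equation}\label{dual}
\phi(\theta,\theta_T)=\max_{\alpha\in\mathcal F_\theta}
\left\{P_\theta\varphi'(r)-P_{\theta_T}\varphi^{\#}(r)\right\}.
\end{equation}
If $\varphi$ is strictly convex, equality requires $r=r_{\theta,\theta_T}$
almost everywhere, so there is no other maximizer.

\section{Plug in estimators}

Let $P_n$ be the empirical measure of a sample $X_1,\dots,X_n$. Replacing
$P_{\theta_T}$ by $P_n$ in (\ref{dual}) gives
\[
M_n(\theta,\alpha):=P_\theta\varphi'(r)-P_n\varphi^{\#}(r),\qquad
D_n(\theta):=\sup_{\alpha\in\mathcal F_\theta}M_n(\theta,\alpha).
\]
A \emph{minimum dual divergence estimator} is a minimizer of $D_n$ on
$\Theta$. Since $M_n(\theta,\theta)=0$, we always have $D_n\ge0$.

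\section{Minimum divergence estimators in exponential families}

\subsection{Equality with the MLE}

\begin{theorem}\label{th:main}
Assume (L). In any full exponential family all the divergences
$\phi(\theta,\alpha)$ are finite. For any sample whose MLE $\ML$ exists,
$D_n(\ML)=0$ and $D_n(\theta)>0$ for $\theta\ne\ML$. Hence the minimum dual
divergence estimator exists, is unique, and equals $\ML$.
\end{theorem}

As in \cite{B}, the family is given by
\[
p_\theta(x)=\exp[\theta\cdot T(x)-C(\theta)],\qquad\theta\in\Theta,
\]
where $\Theta$ is an open subset of $\mathbb R^d$, and \emph{full} means that
$\nabla^2C$ is positive definite. We use the following elementary facts
\cite[Chapters 1 and 2]{Br}: $C$ is smooth, $P_\theta T=\nabla C(\theta)$, the
covariance of $T$ under $P_\theta$ is $\nabla^2C(\theta)$, and
$P_\theta e^{\varepsilon|T|}<\infty$ for small $\varepsilon$. The
log-likelihood is strictly concave on the convex hull of $\Theta$, so $\ML$ is
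the only zero of the score
\[
\Delta_n(\theta):=P_nT-\nabla C(\theta).
\]
As $\log r=(\theta-\alpha)\cdot T+C(\alpha)-C(\theta)$ is affine in $T$,
\begin{equation}\label{score}
P_\theta\log r-P_n\log r=(\alpha-\theta)\cdot\Delta_n(\theta).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:main}]
Since $\varphi^{\#}(x)\le x\varphi'(x)$, condition (L) extends to
\begin{equation}\label{chain}
c\,\frac{\log x}{x}\le\varphi'(x)\le c\log x\le\varphi^{\#}(x)\le c\,x\log x .
\end{equation}
In particular $\varphi(x)\le c(x-1)\log x$. Now $\log r$ is integrable under
$P_\theta$ and under $P_\alpha=r^{-1}P_\theta$. So $\phi(\theta,\alpha)$ and
$P_\theta|\varphi'(r)|$ are finite, and $\mathcal F_\theta=\Theta$.
Integrating (\ref{chain}) and using (\ref{score}),
\begin{equation}\label{key}
c\,[P_\alpha\log r-P_n(r\log r)]\le M_n(\theta,\alpha)\le
c\,(\alpha-\theta)\cdot\Delta_n(\theta).
\end{equation}

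If $\theta=\ML$, the upper bound is $0$ for all $\alpha$, so $D_n(\ML)=0$.

If $\theta\ne\ML$, consider the lower bound as a function of $\alpha$. It is
smooth and vanishes at $\alpha=\theta$. At that point
\[
P_\alpha\log r=(\theta-\alpha)\cdot\nabla C(\alpha)+C(\alpha)-C(\theta)
\]
has gradient $0$, while the finite sum $-P_n(r\log r)$ has gradient
$\Delta_n(\theta)\ne0$. The lower bound therefore takes positive values, and
$D_n(\theta)>0$.
\end{proof}

\begin{remark}
The argument of \cite{B} also asserts that $M_n(\ML,\cdot)$ has no maximizer
other than $\ML$. Under (L) this is true as soon as the $T(X_i)$ lie in the
support of the law of $T$, hence almost surely. Indeed $M_n(\ML,\alpha)=0$
forces $\varphi^{\#}(r)=c\log r$ at each $X_i$. It also forces
$\varphi'(r)=c\log r$ almost everywhere, hence at each $X_i$ by continuity in
$T$. Then (\ref{gap}) gives $\log r(X_i)=0$. By (\ref{score}) the
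Kullback--Leibler divergence $P_{\ML}\log r$ vanishes, so $\alpha=\ML$.
\end{remark}

\subsection{Counterexamples}

Take $\varphi(x)=(x-1)^2/2$, so that
$M_n(\theta,\alpha)=P_\theta r-\frac12P_nr^2-\frac12$. Both examples satisfy
all the hypotheses of \cite[Theorem 6]{B}, with canonical parameter space
$\Theta=\mathbb R$.

\begin{example}\label{ex:bin}
Consider the binomial family with two trials and the sample $(1,1,1,1,2)$. Let
$p$ and $q$ be the success probabilities under $\theta$ and $\alpha$; the MLE
is $p=3/5$. With $y:=(1-p)/(1-q)$ and $z:=p/q$, the values of $r$ at $0,1,2$
are $y^2,yz,z^2$. Hence
\[
M_n(\theta,\alpha)=\big((1-p)y+pz\big)^2-\tfrac25y^2z^2-\tfrac1{10}z^4-\tfrac12 .
\]
This is continuous in $q\in(0,1)$ and tends to $-\infty$ as $q\to0$. As
$q\to1$ we have $y\to\infty$ and $M_n/y^2\to(1-p)^2-\frac25p^2$. The limit is
$2/125$ for $p=3/5$ and $-1/15$ for $p=2/3$. So $D_n$ is infinite at the MLE
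and finite at $p=2/3$: the MLE does not minimize $D_n$.
\end{example}

\begin{example}\label{ex:poi}
For Poisson distributions with means $p$ and $q$ we have
$P_\theta r=\exp[(p-q)^2/q]$, whereas $P_nr^2$ grows at most like a power of
$1/q$ as $q\to0$. Thus $D_n\equiv+\infty$ for every sample, however large.
\end{example}

\subsection{Necessity of condition (L)}

From now on $c:=\varphi''(1)$, $f(u):=\varphi'(e^u)$ and
$g(u):=\varphi^{\#}(e^u)$. Then $f(0)=g(0)=0$, $f'(0)=c$, and
$g'(u)=e^uf'(u)$ wherever $f'$ exists.

\begin{theorem}\label{th:nec}
Let $\varphi$ be of class $C^2$. Assume that in every full exponential family
with finite support the MLE, whenever it exists, minimizes $D_n$. Then (L)
holds.
\end{theorem}

\begin{proof}
Call a pair $(P,Q)$ of finitely supported probability measures on $\mathbb R$
\emph{admissible} if they have the same mean $m$ and $Pe^{-x}=1$.

\emph{Step 1. An admissible pair with $Pf>Qg$ satisfies}
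\begin{equation}\label{stat}
P[(x-m)(f+f')]-Q[(x-m)g']=0 .
\end{equation}
Choose probability measures $Q_k\to Q$, $k\ge2$, with the same atoms as $Q$
and with rational weights exceeding those of $(1-1/k)Q$. Then
\[
\lambda_k:=Q_k+(1-1/k)(P-Q)
\]
is a probability measure with the same mean as $Q_k$, and $\lambda_k\to P$.
Its support is the union of those of $P$ and $Q$. This is not a single point,
since otherwise $P=Q=\delta_0$ and $Pf=Qg$. So the family
$e^{\theta x-C_k(\theta)}d\lambda_k(x)$ is full, and a sample with empirical
measure $Q_k$ has $\ML=0$. Moreover
\[
\log r_{\theta,-1}(x)=(\theta+1)x-C_k(\theta)+C_k(-1),
\]
with $C_k(0)=0$, $C_k'(0)\to m$ and $C_k(-1)\to0$. Hence
$M_n(0,-1)\to Pf-Qg>0$, and $\partial_\theta M_n(0,-1)$ tends to the left side
of (\ref{stat}).

Suppose that (\ref{stat}) fails, and fix a large $k$. There are points
$\theta_1$ arbitrarily near $0$ with $M_n(\theta_1,-1)<M_n(0,-1)$. For such a
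point near enough to $0$, the values $M_n(\theta_1,0)$ and
$M_n(\theta_1,\theta_1)=0$ are also less than $M_n(0,-1)$. Take for $\Theta$ a
small open neighborhood of $\{-1,0,\theta_1\}$. By continuity
$D_n(\theta_1)<M_n(0,-1)\le D_n(0)$, contrary to the hypothesis.

\emph{Step 2. Every admissible pair satisfies $Pf\le Qg$.}
Suppose that $Pf>Qg$, and let $R$ be any finitely supported probability
measure with mean $m$. Step 1 applies to $(P,Q)$ and, for small
$\varepsilon>0$, to $(P,(1-\varepsilon)Q+\varepsilon R)$. So $R[(x-m)g']$ does
not depend on $R$, and $R=\delta_m$ shows that it is $0$. Taking $R$ with two
atoms $u_1<m<u_2$ gives $g'(u_1)=g'(u_2)$. Hence $g'$ is constant, $g(u)=cu$
and $f(u)=c(1-e^{-u})\le cu$. But then $Pf\le cm=Qg$, a contradiction.

\emph{Step 3.} Fix $u$, put $S:=\varepsilon\delta_u+(1-\varepsilon)\delta_v$
and let $\varepsilon\downarrow0$. If $v=O(\varepsilon)$ is chosen so that $S$
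has mean $0$, then $(\delta_0,S)$ is admissible and
\[
0\le Sg=\varepsilon[g(u)-cu]+o(\varepsilon).
\]
If instead $v=O(\varepsilon)$ is chosen so that $Se^{-x}=1$, then $S$ has mean
$m=O(\varepsilon)$, the pair $(S,\delta_m)$ is admissible, and
\[
0\ge Sf-g(m)=\varepsilon[f(u)-cu]+o(\varepsilon).
\]
Thus $f(u)\le cu\le g(u)$ for all $u$. Finally $c>0$, because $c=0$ in
(\ref{chain}) would give $\varphi\equiv0$.
\end{proof}

\begin{remark}
Step 1 uses the freedom, allowed in \cite{B}, to take any open set for
$\Theta$. If only $\Theta=\mathbb R$ is allowed, (L) is still necessary for
the identity $D_n(\ML)=0$ asserted in \cite[(17)]{B}. That identity gives
$M_n(0,-1)\le0$ in the families above, hence $Pf\le Qg$, and Step 3 applies.
\end{remark}

\subsection{A local result for the other divergences}

Example~\ref{ex:poi} shows that large samples alone do not restore the
statement. They do if both parameters are confined to a neighborhood of the
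true value. The derivatives assumed below are those used in the argument
of~\cite{B}.

\begin{theorem}\label{th:loc}
Assume that (RC) holds, that $\varphi'''(1)$ exists and that $\varphi''(1)>0$.
Let $X_1,X_2,\dots$ be i.i.d.\ with distribution $P_{\theta_T}$ in a full
exponential family, and let $\mathcal U$ be a small enough open ball centered
at $\theta_T$. Almost surely, for all large $n$, the MLE exists and is the
unique minimizer on $\mathcal U$ of
$\theta\mapsto\sup_{\alpha\in\mathcal U}M_n(\theta,\alpha)$.
\end{theorem}

We use the uniform law of large numbers \cite[Theorem 2]{J}. If $h_z(x)$ is
measurable in $x$, continuous in $z$ on a compact Euclidean set, and
$\sup_z|h_z|$ is $P_{\theta_T}$-integrable, then
$\sup_z|P_nh_z-P_{\theta_T}h_z|\to0$ almost surely.

\begin{proof}
By (RC), $\psi((1\pm\eta)^j)\le2A^j$ for $j\ge0$. By convexity
$\psi(e^u)=O(e^{k|u|})$ for some $k>0$, and (\ref{growth}) gives the same
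bound for $f$ and $g$. Taylor's formula at $0$ then yields
\[
f(u)=cu+u^2a(u),\qquad g(u)=cu+u^2b(u),
\]
with $a,b$ continuous and $|a(u)|,|b(u)|\le Ke^{k|u|}$ for some $K$. We have
$b>a$ everywhere, by (\ref{gap}) for $u\ne0$ and because $b(0)-a(0)=c/2$.

Let $\rho$ be the radius of $\mathcal U$. Let $Z$ be the compact set of
triples $(\theta,t,v)$ with $t\ge0$, $|v|=1$, and both $\theta$ and
$\alpha:=\theta+tv$ in $\overline{\mathcal U}$. Then $\log r=tw$ with
$w:=\int_0^1v\cdot[\nabla C(\theta+stv)-T]\,ds$, and (\ref{score}) gives
\begin{equation}\label{expansion}
\begin{split}
M_n(\theta,\alpha)&=ct\,v\cdot\Delta_n(\theta)+t^2R_n(\theta,t,v),\\
R_n(\theta,t,v)&:=P_\theta[w^2a(tw)]-P_n[w^2b(tw)].
\end{split}
\end{equation}
Put $W:=|T|+\max_{\overline{\mathcal U}}|\nabla C|$. On $Z$ we have
$|w|\le W$, $t\le2\rho$ and $p_\theta/p_{\theta_T}\le e^{\rho W}$. So
$w^2a(tw)p_\theta/p_{\theta_T}$ and $w^2b(tw)$ are dominated by
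$KW^2e^{(2k+1)\rho W}$, which is $P_{\theta_T}$-integrable for small $\rho$.
Almost surely, therefore, $R_n$ converges uniformly on $Z$ to a continuous
function $R$. Since the family is full, $w$ is not almost everywhere zero, and
\[
R(\theta_T,t,v)=-P_{\theta_T}[w^2(b-a)(tw)]<0 .
\]
By compactness there is a neighborhood of $\theta_T$ such that, for all large
$n$, $R_n<0$ whenever $\theta$ lies in it.

Almost surely $P_nT\to\nabla C(\theta_T)$. By the inverse function theorem
$\ML$ exists for large $n$ and tends to $\theta_T$. Then (\ref{expansion})
gives $\sup_{\alpha\in\mathcal U}M_n(\ML,\alpha)=0$. For any other
$\theta\in\mathcal U$ it gives $M_n(\theta,\alpha)>0$ when
$v=\Delta_n(\theta)/|\Delta_n(\theta)|$ and $t>0$ is small.
\end{proof}

\begin{remark}
By (\ref{expansion}), the Hessian of $M_n(\ML,\cdot)$ at $\ML$ is
\[
[\varphi'''(1)+\varphi''(1)]\,\nabla^2C(\ML)
-[\varphi'''(1)+2\varphi''(1)]\,S_n ,
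\]
where $S_n$ is the covariance of $T$ under $P_n$. The value
$-\varphi''(1)\nabla^2C(\ML)$ given in \cite{B} is what results from replacing
$S_n$ by $\nabla^2C(\ML)$, but the likelihood equation only matches first
moments. In Example~\ref{ex:bin} the Hessian is $12/25-8/25>0$.
\end{remark}

\end{document}
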